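\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\id}{\mathfrak{I}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\sigh}{\widehat{\Sigma}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Psib}{\overline{\Psi}}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\lp}{L^2(\mathbb{P})}
\newcommand{\norm}[1]{\lVert#1\rVert}
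\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\tr}{tr}

\title{Kernel PCA with Random Features: A Short Proof of the\\
Computational vs.~Statistical Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features reduce the cost of kernel principal component analysis (KPCA). Sriperumbudur and Sterge showed that, given enough features, they do so without changing the order of the reconstruction error in $\lp$. Their analysis is built on a Bernstein inequality for operator-valued U-statistics and on relative perturbation bounds for regularized covariance operators. In this paper, we derive their main theorem from the Eckart--Young theorem and scalar bounded difference inequalities. The argument recovers their numerical constants, removes all their conditions on the sample size, the number of features and the regularization parameter, and gives upper and lower bounds with leading constant one. Their companion theorem, on a second notion of reconstruction error, is then obtained in a sharper and scale-invariant form by a comparison that uses no inequality for U-statistics.
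\end{abstract}
\setlength{\parskip}{4pt}

\section{Introduction}\label{Sec:intro}
Let $X$ have law $\Pb$ on a space $\X$, and let $k$ be a kernel on $\X$ with reproducing kernel Hilbert space (RKHS) $\Hk$. Kernel PCA \citep{Scholkopf-98} summarizes $X$ by the coordinates of $\Phi(X):=k(\cdot,X)$ along the $\ell$ leading eigenfunctions of its covariance operator $\Sigma$. Empirical KPCA (EKPCA) estimates these eigenfunctions from $n$ observations, in time $O(n^2\ell)$. A cheaper method, RF-EKPCA, first replaces $\Phi(X)$ by a vector of $m$ random features \citep{Rahimi-08} and runs in time $O(m^2\ell+m^2n)$.

How large must $m$ be for the cheaper method to be as accurate? \citet{SS-22} answered this by measuring the reconstruction errors of both methods in $\lp$. Population KPCA has error $\sum_{i>\ell}\lambda_i^2$, where $(\lambda_i)_i$ are the eigenvalues of $\Sigma$. Their main result, Theorem~6,\footnote{Numbers of results refer to the arXiv version of \citet{SS-22}.} bounds the \emph{Reconstruct and Embed} (R-E) error of RF-EKPCA from below by a quarter of this sum, and from above by a multiple of
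$$\tr\big(\Sigma(\Sigma+tI)^{-1}\big)(\lambda_{\ell+1}+t)^2+\frac1n+\frac1m,$$
for $m$ large enough and $t$ in a suitable range. Their Theorem~8 is the counterpart for the \emph{Embed and Reconstruct} (E-R) error. The aim of this paper is to prove these results by simpler means.

\subsection{Contributions}\label{subsec:contrib}
\emph{(i)} In Section~\ref{subsec:notions}, we observe that every one of these errors is, apart from a centering term, the squared Hilbert--Schmidt distance from one fixed operator on $\lp$ to an operator of rank at most $\ell$ (Proposition~\ref{pro:det}). All lower bounds are thus instances of the Eckart--Young theorem. The same theorem and the triangle inequality give one deterministic upper bound that covers the R-E errors of all variants of KPCA.\vspace{1mm}\\
\emph{(ii)} In Section~\ref{subsec:re}, two applications of the bounded difference inequality turn this into Theorem~\ref{thm:re}. It contains Theorem~6 of \citet{SS-22}, constants included (Corollary~\ref{cor:re}). No regularized inverse, operator-norm concentration or decomposition of a U-statistic enters the proof.\vspace{1mm}\\
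\emph{(iii)} In Section~\ref{subsec:er}, we show that the E-R error is close to the R-E error (Theorem~\ref{thm:er}). This gives their Theorem~8 for a normalized kernel (Corollary~\ref{cor:er}); Remark~\ref{rem:er} shows that some normalization is necessary. The E-R error involves reciprocals of empirical eigenvalues, and here we do use the standard Bernstein inequalities for sums of independent vectors and matrices.

\subsection{Related work}\label{subsec:work}
The only proof of these theorems that we know is the original one. It adapts the method of \citet{Rudi-13}, in which a regularized covariance operator is compared multiplicatively with its estimate. To do so for the centered estimator, \citet{SS-22} develop a Bernstein inequality for operator-valued U-statistics. Their proof of Theorem~6 also uses a second multiplicative comparison for the random features, a bound on the random effective dimension and the Hoffman--Wielandt inequality. \citet{Sterge-22} carried this approach over to Nystr\"om KPCA. \citet{Ullah-18} studied a different criterion for RF-EKPCA by local Rademacher complexities.

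The tools used below are all familiar; what we add is the observation that they suffice. From \citet{SS-22} we take the framework, the Hilbert--Schmidt expression for the error when the exact kernel is used (their Proposition~3), and the view of the random feature operator on $\lp$ as an i.i.d.~average, which is also in \citet{Rudi-17} and \citet{Ullah-18}. Inequality \eqref{Eq:chain} below is a form of the basic inequality of empirical risk minimization. For the error in $\Hk$-norm, that inequality was used by \citet{Blanchard-07} and by \citet[Proposition 2.2]{Reiss-20}, whose gap-free bound carries a factor $\sqrt{\ell}$. Similar gap-free estimates are well known in low-rank matrix approximation \citep{Drineas-06,Drineas-19,Luo-21}. Bounded differences were applied to empirical covariance operators by \citet{Zwald-05}, among others, and to the $L^2$ error of random features by \citet{Sutherland-15}. The regularized estimates in the proof of Theorem~\ref{thm:er} are of the kind introduced by \citet{Caponnetto-07} and \citet{Rudi-13}, and the way we split the E-R error there follows \citet{SS-22}.

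\section{Definitions \& Notation}\label{Sec:notation}
Hilbert spaces are real and separable, and $(f\otimes g)h:=\inner{g}{h}f$. The Hilbert--Schmidt and operator norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a\lesssim b$ if $a\le cb$ for a universal constant $c$.

Let $A$ be a positive Hilbert--Schmidt operator with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ and corresponding orthonormal eigenvectors $e_i$, ties being broken in any measurable way. For $t>0$ and $\ell\ge1$ not exceeding the dimension of the space, set $A_t:=A+tI$ and
$$P_\ell(A):=\sum_{i\le\ell}e_i\otimes e_i,\qquad \tau_\ell(A):=\Big(\sum_{i>\ell}\lambda_i(A)^2\Big)^{1/2},\qquad \N_A(t):=\tr(AA_t^{-1}).$$
If $\lambda_\ell(A)>0$, set $A_\ell^{+}:=\sum_{i\le\ell}\lambda_i(A)^{-1}e_i\otimes e_i$. We often use that $MM^*$ and $M^*M$ have the same nonzero eigenvalues for compact $M$, and hence the same norms.

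For $0<\delta<1$, define $L_\delta:=\log\frac2\delta$ and $u_\delta:=1+\sqrt{\log(1/\delta)}$. For $1\le q<1/\delta$, the Cauchy--Schwarz inequality gives $u_{q\delta}^2=(1+\sqrt{L_\delta-\log 2q})^2\le(1+1/\log 2q)L_\delta$. In particular,
\begin{equation}\label{Eq:u}
u_\delta^2\le2.5\,L_\delta,\qquad\text{and}\qquad u_{3\delta}^2\le1.56\,L_\delta\quad\text{if }\delta<\tfrac13.
\end{equation}

\section{Variants of Kernel PCA: A Common Description}\label{Sec:kpca}
We work under the following assumptions, the second being needed only when random features are used.
\begin{itemize}
\item[($A_1$)] $\Pb$ is a Borel probability measure on a second countable space $\X$, and $k$ is a continuous positive definite kernel with $k(x,x)\le\kappa$ for all $x$.
\item[($A_2$)] $k(x,y)=\int_\Theta\varphi(x,\theta)\varphi(y,\theta)\,d\Lambda(\theta)$ for a Borel probability measure $\Lambda$ on a second countable space $\Theta$ and a continuous $\varphi$ with $|\varphi|\le\sqrt\kappa$.
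\end{itemize}
\citet{SS-22} also assume that $k$ is strictly positive definite and that all eigenvalues are simple. We need neither. Throughout, $(X_i)_{i=1}^n\stackrel{i.i.d.}{\sim}\Pb$ and $(\theta_j)_{j=1}^m\stackrel{i.i.d.}{\sim}\Lambda$ are independent, and $n\ge2$.

By a \emph{feature map} we mean a measurable map $\Psi$ from $\X$ to a Hilbert space $H$ such that $\norm{\Psi(x)}^2\le\kappa$ for all $x$. Put $\mu:=\E\Psi(X)$, $\Psib:=\Psi-\mu$ and $C:=\E[\Psib(X)\otimes\Psib(X)]$. With $\Psi_i:=\Psi(X_i)$, the usual unbiased estimators of $\mu$ and $C$ are $\muh:=\frac1n\sum_i\Psi_i$ and
\begin{equation}\label{Eq:Chat}
\Ch:=\frac{1}{n(n-1)}\sum_{i<j}(\Psi_i-\Psi_j)\otimes(\Psi_i-\Psi_j)=\frac1{n-1}\sum_{i=1}^n(\Psi_i-\muh)\otimes(\Psi_i-\muh).
\end{equation}
The space $H$ is mapped into $\lp$ by $Jf:=\inner{f}{\Psib(\cdot)}$. Directly from the definitions,
\begin{equation}\label{Eq:J}
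J^*h=\E[h(X)\Psib(X)],\qquad J^*J=C,\qquad \norm{J}_\infty^2\le\tr C=\E\norm{\Psib(X)}^2\le\kappa.
\end{equation}
Two feature maps are of interest. For $\Psi=\Phi$ and $H=\Hk$, we write $(C,\Ch,J)=(\Sigma,\sigh,\id)$. For
$$\Psi=\Phi_m:=m^{-1/2}\big(\varphi(\cdot,\theta_1),\ldots,\varphi(\cdot,\theta_m)\big)^\top,\qquad H=\R^m,$$
with $(\theta_j)_j$ held fixed, we write $(C,\Ch,J)=(\Sigma_m,\sigh_m,\A)$. Here $\id$ and $\A$ are the inclusion and approximation operators of \citet{SS-22}, whose space $\Hk_m$ is an isometric copy of $\R^m$. KPCA, EKPCA, RF-KPCA and RF-EKPCA use the projections $P_\ell(\Sigma)$, $P_\ell(\sigh)$, $P_\ell(\Sigma_m)$ and $P_\ell(\sigh_m)$, respectively. Finally, let
$$T:=\id\id^*,\qquad \lambda_i:=\lambda_i(\Sigma),\qquad \tau:=\tau_\ell(\Sigma)=\tau_\ell(T)=\Big(\sum_{i>\ell}\lambda_i^2\Big)^{1/2}.$$

\section{Computational vs.~Statistical Trade-off}\label{Sec:results}
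We first give a deterministic description of the reconstruction errors, and then treat R-E and E-R in turn.

\subsection{Reconstruction Error as Low-Rank Approximation}\label{subsec:notions}
Given a feature map $\Psi$, a bounded operator $B$ on $H$ and a center $a\in H$, define
$$\Err(B,a):=\E_{X\sim\Pb}\big\lVert\id\Phib(X)-JB(\Psi(X)-a)\big\rVert^2_{\lp}.$$
The R-E errors are obtained by projecting in $H$ and then applying $J$:
$$R_{C,\ell}:=\Err(P_\ell(C),\mu),\qquad R_{\Ch,\ell}:=\Err(P_\ell(\Ch),\muh).$$
For the E-R errors, one applies $J$ first and expands along the functions $Je_i/\sqrt{\lambda_i(A)}$, $i\le\ell$, where $(e_i)_i$ are the eigenvectors of $A\in\{C,\Ch\}$. Since $\sum_{i\le\ell}\lambda_i(A)^{-1}\inner{Jf}{Je_i}Je_i=JA_\ell^+Cf$, these errors are
$$S_{C,\ell}:=\Err(C_\ell^+C,\mu),\qquad S_{\Ch,\ell}:=\Err(\Ch_\ell^+C,\muh),$$
and they are defined when $\lambda_\ell(A)>0$. Taking $\Psi=\Phi$ and $\Psi=\Phi_m$ gives exactly the eight errors in Theorems~6 and~8 of \citet{SS-22}. The next result (proved in Section~\ref{subsec:proof-det}) is the core of the paper.

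\begin{proposition}\label{pro:det}
Suppose $(A_1)$ holds. Let $\Psi$ be any feature map and $a\in H$.\vspace{1mm}\\
(i) For every bounded operator $B$ on $H$,
$$\Err(B,a)=\norm{T-JBJ^*}_2^2+\norm{JB(a-\mu)}^2.$$
In particular, $\Err(B,a)\ge\tau^2$ if $B$ has rank at most $\ell$.\vspace{1mm}\\
(ii) For every positive Hilbert--Schmidt operator $D$ on $H$,
$$\sqrt{\Err(P_\ell(D),a)}\le\tau+2\norm{T-JJ^*}_2+\sqrt{2\norm{D-C}_2^2+\kappa\norm{a-\mu}^2}.$$
\end{proposition}
The three terms in \emph{(ii)} are the costs of keeping only $\ell$ components, of approximating the kernel, and of estimating the covariance and the mean.

\subsection{Reconstruct and Embed (R-E)}\label{subsec:re}
Bounding the last two of these terms gives our main result, which is proved in Section~\ref{subsec:proof-re}.

\begin{theorem}\label{thm:re}
Suppose $(A_1)$ and $(A_2)$ hold, and let $0<\delta<1$.\vspace{1mm}\\
(i) $R_{\Sigma,\ell}=\tau^2$. For all samples and all features, $R_{\sigh,\ell}$, $R_{\Sigma_m,\ell}$ and $R_{\sigh_m,\ell}$ are at least $\tau^2$.\vspace{1mm}\\
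(ii) With probability at least $1-\delta$, \quad$\displaystyle\sqrt{R_{\sigh,\ell}}\le\tau+\frac{6\kappa u_\delta}{\sqrt n}$.\vspace{1mm}\\
(iii) With probability at least $1-\delta$, \quad$\displaystyle\sqrt{R_{\Sigma_m,\ell}}\le\tau+\frac{2\kappa u_\delta}{\sqrt m}$.\vspace{1mm}\\
(iv) With probability at least $1-2\delta$, \quad$\displaystyle\sqrt{R_{\sigh_m,\ell}}\le\tau+\frac{6\kappa u_\delta}{\sqrt n}+\frac{2\kappa u_\delta}{\sqrt m}$.
\end{theorem}

Squaring puts these bounds in their original form (see Section~\ref{subsec:proof-cor-re}).

\begin{corollary}[{\citealp[Theorem 6]{SS-22}}]\label{cor:re}
Suppose $(A_1)$ and $(A_2)$ hold. Then $R_{\Sigma,\ell}=\tau^2$. For all $t>0$ and $0<\delta<1$, the following hold with probability at least $1-3\delta$, $1-3\delta$ and $1-6\delta$, respectively:
\begin{align*}
\tau^2\le R_{\sigh,\ell}&\le9\,\N_\Sigma(t)(\lambda_{\ell+1}+t)^2+\frac{64\kappa^2L_\delta}{n},\\
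\tau^2\le R_{\Sigma_m,\ell}&\le2\tau^2+\frac{13\kappa^2L_\delta}{m},\\
\tau^2\le R_{\sigh_m,\ell}&\le3\,\N_\Sigma(t)(\lambda_{\ell+1}+t)^2+\frac{169\kappa^2L_\delta}{n}+\frac{19\kappa^2L_\delta}{m}.
\end{align*}
\end{corollary}

\begin{remark}\label{rem:re}
(i) The first line is part (ii) of the original theorem. Its part (iii) has the constants $(4,256)$ in place of $(2,13)$, and probability $1-6\delta$. Its part (iv) has $(162,\frac{640}{3},256)$ in place of $(3,169,19)$, a larger quantity in place of $\N_\Sigma(t)$, and probability $1-12\delta$. Both have the lower bound $\tau^2/4$. The original restrictions on $n$, $m$ and $t$ are not needed.\vspace{1mm}\\
(ii) By Theorem~\ref{thm:re}, $R_{\sigh_m,\ell}/R_{\Sigma,\ell}\to1$ in probability whenever $(n\wedge m)\tau^2\to\infty$, whatever the decay of $(\lambda_i)_i$. So for $\ell\le n$ and $\tau^{-2}\ll m\ll\sqrt{n\ell}$, RF-EKPCA is cheaper than EKPCA and the two errors agree to first order. For exponentially decaying eigenvalues, the theorem also removes the factors $\log n$ from Corollary~A.1 of \citet{SS-22}.\QEDA
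\end{remark}

\subsection{Embed and Reconstruct (E-R)}\label{subsec:er}
The next result (proved in Section~\ref{subsec:proof-er}) reduces E-R to R-E.

\begin{theorem}\label{thm:er}
Suppose $(A_1)$ and $(A_2)$ hold. Let $0<\delta<1$ and $t_r:=\frac{40\kappa}{r}\log\frac{2r}{\delta}$.\vspace{1mm}\\
(i) $S_{\Sigma,\ell}=R_{\Sigma,\ell}$ and $S_{\Sigma_m,\ell}=R_{\Sigma_m,\ell}$, while $S_{\sigh,\ell}$ and $S_{\sigh_m,\ell}$ are always at least $\tau^2$.\vspace{1mm}\\
(ii) If $t_n\le t\le\lambda_\ell/3$, then with probability at least $1-3\delta$,
$$\Big|\sqrt{S_{\sigh,\ell}}-\sqrt{R_{\sigh,\ell}}\Big|\le96\kappa\sqrt{\frac{\N_\Sigma(t)L_\delta}{n}}.$$
(iii) If $t_n\vee t_m\le t\le\lambda_\ell/7$, then with probability at least $1-5\delta$,
$$\Big|\sqrt{S_{\sigh_m,\ell}}-\sqrt{R_{\sigh_m,\ell}}\Big|\le192\kappa\sqrt{\frac{\N_\Sigma(t)L_\delta}{n}}.$$
\end{theorem}

Together with Theorem~\ref{thm:re}, this yields the following (see Section~\ref{subsec:proof-cor-er}).

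\begin{corollary}[{\citealp[Theorem 8]{SS-22}}]\label{cor:er}
Suppose $(A_1)$ and $(A_2)$ hold, with the normalization $\kappa\ge1$. Then $S_{\Sigma,\ell}=\tau^2$, and $S_{\Sigma_m,\ell}$ obeys the bounds on $R_{\Sigma_m,\ell}$ in Corollary~\ref{cor:re}. For $0<\delta<1$, let
$$U(t):=\N_\Sigma(t)(\lambda_{\ell+1}+t)^2+\kappa^{5/2}L_\delta\left[\frac{\N_\Sigma(t)}{n\sqrt t}\wedge\frac{\kappa^{3/2}}{nt}\right].$$
(i) If $\frac{140\kappa}{n}\log\frac{16\kappa n}{\delta}\le t\le\frac{\lambda_\ell}{3}$, then $\tau^2\le S_{\sigh,\ell}\lesssim U(t)$ with probability at least $1-4\delta$.\vspace{1mm}\\
(ii) If $\frac{140\kappa}{n}\log\frac{16\kappa n}{\delta}\vee\frac{86\kappa}{m}\log\frac{16\kappa m}{\delta}\le t\le\frac{\lambda_\ell}{9}$, then $\tau^2\le S_{\sigh_m,\ell}\lesssim U(t)+\frac{\kappa^2L_\delta}{m}$ with probability at least $1-7\delta$.
\end{corollary}

\begin{remark}\label{rem:er}
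(i) The original upper bounds contain further nonnegative terms and hold with probabilities $1-11\delta$ and $1-26\delta$. The original lower bounds for random features are $\tau^2/4$.\vspace{1mm}\\
(ii) Theorem~\ref{thm:er} holds for every $\kappa$ and is invariant under rescaling of $k$. The original statement is not invariant, which is why Corollary~\ref{cor:er} takes $\kappa\ge1$. This can always be arranged by rescaling $k$ or enlarging the bound $\kappa$, and some such convention is necessary. To see this, take $k(x,y)=\kappa xy$ on $[0,1]$, $\ell=1$, $n=8$, $\delta=\frac1{22}$ and $\kappa=\frac{\delta}{16n}$. The lower limit on $t$ is then zero, so $t=\lambda_1/3$ is allowed. Let $X$ equal $1$ with probability $0.01$ and be uniform on $[0,\eta]$ otherwise. With probability at least $0.99^8>11\delta$ we have $\lambda_1(\sigh)\le\kappa\eta^2$. On this event $S_{\sigh,1}\ge\lambda_1^2(1-\lambda_1/\lambda_1(\sigh))^2\to\infty$ as $\eta\to0$, while the asserted bound stays bounded. By continuity, the failure persists if a small enough multiple of a strictly positive definite kernel is mixed into $k$.\vspace{1mm}\\
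(iii) Suppose $\lambda_i$ is of order $i^{-\alpha}$ with $\alpha>1$, and take $t=\lambda_\ell/7$, so that $\N_\Sigma(t)$ is of order $\ell$. When this $t$ is admissible, Theorems~\ref{thm:re} and~\ref{thm:er} bound $S_{\sigh_m,\ell}$ by a multiple of $\ell^{1-2\alpha}+\ell/n+1/m$. With enough features, the population rate is therefore attained for $\ell$ up to $n^{1/(2\alpha)}$. Corollary~10 of \citet{SS-22} gives this for $\ell$ up to $n^{\beta/\alpha}$, where $\beta=\frac{\alpha}{3\alpha-1}\vee\frac25<\frac12$.\QEDA
\end{remark}

\section{Discussion}\label{Sec:discussion}
The $\lp$-norm was introduced into this problem so that methods working in different spaces could be compared. It also makes the problem easier. If $Q$ is the projection onto the discarded directions, the error in $\Hk$-norm is $\tr(Q\Sigma Q)$, and controlling a trace by a Hilbert--Schmidt perturbation costs a factor that grows with $\ell$. Multiplicative comparisons are a way to avoid that loss. The square root of the error in $\lp$ is $\norm{Q\Sigma Q}_2$. This is $1$-Lipschitz in $\Sigma$ for the very norm in which covariance operators concentrate at a dimension-free rate, so there is no loss to avoid.

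We have not treated the weighted norms of Theorem~12 of \citet{SS-22}, for which this Lipschitz argument does not directly apply. We also leave open whether the term $\N_\Sigma(t)/n$ in the E-R bound is sharp.

\section{Proofs}\label{Sec:proofs}
Two short lemmas are proved in Appendix~\ref{app:tech}, and the standard results we quote are stated in Appendix~\ref{app:sup}. The proof for R-E consists of Sections~\ref{subsec:proof-det}--\ref{subsec:proof-cor-re} and Lemma~\ref{lem:bd}.

\subsection{Proof of Proposition~\ref{pro:det}}\label{subsec:proof-det}
\emph{(i)} Let $g(x):=\id\Phib(x)-JB\Psib(x)\in\lp$. Since $\E g(X)=0$,
$$\Err(B,a)=\E\norm{g(X)}^2+\norm{JB(a-\mu)}^2.$$
By \eqref{Eq:J}, the operator $M:=\id\id^*-JBJ^*$ acts as $Mh=\E[h(X)g(X)]$, so $M^*f=\inner{f}{g(\cdot)}$. Summing over an orthonormal basis $(f_j)_j$ of $\lp$ gives $\norm{M}_2^2=\sum_j\E\inner{f_j}{g(X)}^2=\E\norm{g(X)}^2$, which is the identity. The lower bound is the Eckart--Young theorem (Theorem~\ref{thm:ey}) for $T$.\vspace{1.5mm}\\
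\emph{(ii)} Put $Q:=I-P_\ell(D)$ and $Q_0:=I-P_\ell(C)$. By Theorem~\ref{thm:ey},
$$\norm{QDQ}_2=\tau_\ell(D)\le\norm{D-D^{1/2}P_\ell(C)D^{1/2}}_2=\norm{D^{1/2}Q_0D^{1/2}}_2=\norm{Q_0DQ_0}_2.$$
Split $C-D=\Delta_+-\Delta_-$ into positive and negative parts, so that $C\preceq D+\Delta_+$ and $D\preceq C+\Delta_-$. The norm $\norm{\cdot}_2$ is monotone on positive operators, because $\norm{A'}_2^2-\norm{A}_2^2=\tr((A'-A)(A'+A))$. Hence
\begin{equation}\label{Eq:chain}
\begin{aligned}
\norm{QCQ}_2&\le\norm{QDQ}_2+\norm{\Delta_+}_2\le\norm{Q_0DQ_0}_2+\norm{\Delta_+}_2\\
&\le\norm{Q_0CQ_0}_2+\norm{\Delta_-}_2+\norm{\Delta_+}_2\le\tau_\ell(C)+\sqrt2\,\norm{D-C}_2,
\end{aligned}
\end{equation}
where the last step uses $\norm{\Delta_+}_2^2+\norm{\Delta_-}_2^2=\norm{D-C}_2^2$. By Theorem~\ref{thm:ey}, $\tau_\ell$ is the distance to a set and so is $1$-Lipschitz. Thus $\tau_\ell(C)=\tau_\ell(JJ^*)\le\tau+\norm{T-JJ^*}_2$. Since $\norm{JQJ^*}_2=\norm{QCQ}_2$, we obtain
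$$\norm{T-JP_\ell(D)J^*}_2\le\norm{T-JJ^*}_2+\norm{JQJ^*}_2\le\tau+2\norm{T-JJ^*}_2+\sqrt2\,\norm{D-C}_2.$$
Also $\norm{JP_\ell(D)(a-\mu)}^2\le\kappa\norm{a-\mu}^2$ by \eqref{Eq:J}. Insert both bounds in \emph{(i)} and use $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$ for $x\ge0$.\qed

\subsection{Proof of Theorem~\ref{thm:re}}\label{subsec:proof-re}
We apply Lemma~\ref{lem:bd} twice, each time using $\norm{f\otimes f-g\otimes g}_2^2\le\norm{f}^4+\norm{g}^4$.

\emph{The sample.} Fix a feature map. Changing one $X_i$ moves $\muh$ by at most $2\sqrt\kappa/n$. It changes $n-1$ terms of the first sum in \eqref{Eq:Chat}, each by at most $4\sqrt2\kappa$, and so moves $\Ch$ by at most $4\sqrt2\kappa/n$ in $\norm{\cdot}_2$. The pair $(\sqrt2\,\Ch,\sqrt\kappa\,\muh)$, as an element of a Hilbert direct sum, therefore moves by at most $\sqrt{68}\,\kappa/n$. Since $\sqrt{34}<6$, with probability at least $1-\delta$,
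\begin{equation}\label{Eq:sample}
\sqrt{2\norm{\Ch-C}_2^2+\kappa\norm{\muh-\mu}^2}\le\frac{6\kappa u_\delta}{\sqrt n}.
\end{equation}

\emph{The features.} Let $\zeta_j:=\varphi(\cdot,\theta_j)-\int\varphi(x,\theta_j)\,d\Pb(x)\in\lp$. The operator $\A$ sends the $j$th coordinate vector to $\zeta_j/\sqrt m$, and we have
\begin{equation}\label{Eq:zeta}
\A\A^*=\frac1m\sum_{j=1}^m\zeta_j\otimes\zeta_j,\qquad\norm{\zeta_j}^2\le\kappa,\qquad\E[\zeta_j\otimes\zeta_j]=T.
\end{equation}
For the last identity, let $h\in\lp$ and $h_0:=h-\E h(X)$. By $(A_2)$ and \eqref{Eq:J}, both $\E\inner{h}{\zeta_j}^2$ and $\norm{\id^*h}^2$ equal $\iint k(x,y)h_0(x)h_0(y)\,d\Pb(x)\,d\Pb(y)$. Changing one $\theta_j$ moves $\A\A^*$ by at most $\sqrt2\kappa/m$, so with probability at least $1-\delta$,
\begin{equation}\label{Eq:features}
\norm{T-\A\A^*}_2\le\frac{\kappa u_\delta}{\sqrt m}.
\end{equation}

The lower bounds in the theorem are Proposition~\ref{pro:det}\emph{(i)}. The four upper bounds are Proposition~\ref{pro:det}\emph{(ii)} with $J\in\{\id,\A\}$ and $(D,a)\in\{(C,\mu),(\Ch,\muh)\}$. Its second term is either zero or bounded through \eqref{Eq:features}. Its third term is either zero or bounded through \eqref{Eq:sample}, which for $\Psi=\Phi_m$ is applied conditionally on $(\theta_j)_j$.\qed

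\subsection{Proof of Corollary~\ref{cor:re}}\label{subsec:proof-cor-re}
For every $t>0$,
\begin{equation}\label{Eq:tail}
\tau^2=\sum_{i>\ell}\frac{\lambda_i}{\lambda_i+t}\,\lambda_i(\lambda_i+t)\le\N_\Sigma(t)(\lambda_{\ell+1}+t)^2.
\end{equation}
The probability statements are void unless $\delta<\frac13$. In that case, apply Theorem~\ref{thm:re} with $3\delta$ in place of $\delta$. Square parts \emph{(ii)}, \emph{(iii)} and \emph{(iv)} using, respectively,
$$(x+y)^2\le9x^2+\tfrac98y^2,\qquad(x+y)^2\le2(x^2+y^2),\qquad(x+y+z)^2\le3(x^2+y^2+z^2).$$
By \eqref{Eq:u}, the resulting constants are $\frac98\cdot36\cdot1.56<64$, $2\cdot4\cdot1.56<13$, $3\cdot36\cdot1.56<169$ and $3\cdot4\cdot1.56<19$.\qed

\subsection{Proof of Theorem~\ref{thm:er}}\label{subsec:proof-er}
\emph{(i)} We have $C_\ell^+C=P_\ell(C)$. The operator $\Ch_\ell^+C$ has rank at most $\ell$, so Proposition~\ref{pro:det}\emph{(i)} gives the lower bounds.\vspace{1.5mm}\\
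\emph{(ii)} We prove the claim for any feature map, with $C$ in place of $\Sigma$ and $t_n\le t\le\lambda_\ell(C)/3$. Put
$$\xi_i:=\Psib(X_i),\quad V:=\frac1n\sum_{i=1}^n\xi_i\otimes\xi_i,\quad v:=\muh-\mu,\quad N:=\N_C(t)\ge\frac12,\quad\epsilon:=\frac{\kappa L_\delta}{n}\le\frac t{40}.$$
Each of the following holds with probability at least $1-\delta$:
$$C\preceq2V+tI,\qquad\norm{v}^2\le5\epsilon,\qquad\norm{C_t^{-1/2}(C-V)}_2\le\sqrt{8N\epsilon}+\frac{8\epsilon}{\sqrt t}.$$
The first is Lemma~\ref{lem:lower}. The second is Lemma~\ref{lem:bd} with $c=2\sqrt\kappa$, combined with \eqref{Eq:u}. The third is Theorem~\ref{thm:bernstein} for $Z_i=(C_t^{-1/2}\xi_i)\otimes\xi_i$, since $\norm{Z_i}_2\le4\kappa/\sqrt t$ and $\E\norm{Z_i}_2^2\le4\kappa N$. Assume that all three hold.

By the second formula in \eqref{Eq:Chat}, $\Ch-V=\frac1n\Ch-v\otimes v$. As $\norm{\Ch}_\infty\le2\kappa$, this is a difference of two positive operators of norm at most $5\epsilon$, and so $\norm{\Ch-V}_\infty\le5\epsilon\le t/8$. Consequently,
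\begin{equation}\label{Eq:two}
C_t\preceq2\Ch+3tI,\qquad\norm{C_t^{-1/2}(C-\Ch)}_\infty\le\sqrt{8N\epsilon}+\frac{13\epsilon}{\sqrt t}\le6\sqrt{N\epsilon},
\end{equation}
where we used $\epsilon/t\le N/20$. The first inequality and the min-max principle give $\lambda_\ell(\Ch)\ge t/2$. Thus $G:=\Ch_\ell^+$ is defined, and the same inequality gives
$$\norm{C_t^{1/2}GC_t^{1/2}}_\infty=\norm{G^{1/2}C_tG^{1/2}}_\infty\le2+\frac{3t}{\lambda_\ell(\Ch)}\le8.$$
Since $G\Ch=P_\ell(\Ch)$, the E-R and R-E reconstructions at any $x$ differ by
$$JG(C-\Ch)(\Psi(x)-\muh)=\big[JC_t^{-1/2}\big]\big[C_t^{1/2}GC_t^{1/2}\big]\big[C_t^{-1/2}(C-\Ch)\big](\Psi(x)-\muh).$$
This has norm at most $1\cdot8\cdot6\sqrt{N\epsilon}\cdot2\sqrt\kappa=96\kappa\sqrt{NL_\delta/n}$, and Minkowski's inequality proves the claim.\vspace{1.5mm}\\
\emph{(iii)} Put $K:=\A\A^*$ and $N:=\N_\Sigma(t)=\N_T(t)\ge\frac12$. By \eqref{Eq:zeta}, $\tr(T_t^{-1}K)$ is the average of the i.i.d.~variables $\norm{T_t^{-1/2}\zeta_j}^2\in[0,\kappa/t]$, which have mean $N$ and second moment at most $\kappa N/t$. Since $\kappa L_\delta/(tm)\le\frac1{40}$, Lemma~\ref{lem:lower} and Theorem~\ref{thm:bernstein} show that, with probability at least $1-2\delta$,
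$$T_t\preceq2K_t\qquad\text{and}\qquad\tr(T_t^{-1}K)\le N+\sqrt{N/20}+\tfrac1{20}\le2N.$$
On this event, $\lambda_\ell(\Sigma_m)=\lambda_\ell(K)\ge(\lambda_\ell-t)/2\ge3t$. Moreover $K_t^{-1}\preceq2T_t^{-1}$, so that $\N_{\Sigma_m}(t)=\tr(K_t^{-1}K)\le4N$. Now apply the general form of \emph{(ii)} to $\Psi=\Phi_m$, conditionally on $(\theta_j)_j$.\qed

\subsection{Proof of Corollary~\ref{cor:er}}\label{subsec:proof-cor-er}
Theorem~\ref{thm:er}\emph{(i)} gives the lower bounds and the claims about $S_{\Sigma,\ell}$ and $S_{\Sigma_m,\ell}$. As $\kappa\ge1$, the conditions on $t$ imply those of Theorem~\ref{thm:er}. Combining that theorem with Theorem~\ref{thm:re}, \eqref{Eq:u} and $\N_\Sigma(t)\ge\frac12$, we get
$$S_{\sigh,\ell}\lesssim\tau^2+\frac{\kappa^2\N_\Sigma(t)L_\delta}{n}\qquad\text{and}\qquad S_{\sigh_m,\ell}\lesssim\tau^2+\frac{\kappa^2\N_\Sigma(t)L_\delta}{n}+\frac{\kappa^2L_\delta}{m}$$
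with probability at least $1-4\delta$ and $1-7\delta$, respectively. Now use \eqref{Eq:tail}, and note that $\kappa^2\N_\Sigma(t)$ is at most $\kappa^{5/2}\N_\Sigma(t)/\sqrt t$ because $t\le\kappa$, and at most $\kappa^3/t\le\kappa^4/t$ because $\tr\Sigma\le\kappa$.\qed

\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2007)]{Blanchard-07}
G.~Blanchard, O.~Bousquet, and L.~Zwald. Statistical properties of kernel principal component analysis. \emph{Machine Learning}, 66:259--294, 2007.

\bibitem[Boucheron et~al.(2013)]{Boucheron-13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Caponnetto and De~Vito(2007)]{Caponnetto-07}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Drineas and Ipsen(2019)]{Drineas-19}
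P.~Drineas and I.~C.~F. Ipsen. Low-rank matrix approximations do not need a singular value gap. \emph{SIAM Journal on Matrix Analysis and Applications}, 40:299--319, 2019.

\bibitem[Drineas et~al.(2006)]{Drineas-06}
P.~Drineas, R.~Kannan, and M.~W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. \emph{SIAM Journal on Computing}, 36:158--183, 2006.

\bibitem[Eckart and Young(1936)]{Eckart-36}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Luo et~al.(2021)]{Luo-21}
Y.~Luo, R.~Han, and A.~R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra and its Applications}, 630:225--240, 2021.

\bibitem[Minsker(2017)]{Minsker-17}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 127:111--119, 2017.

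\bibitem[Pinelis and Sakhanenko(1986)]{Pinelis-86}
I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory of Probability and its Applications}, 30:143--148, 1986.

\bibitem[Rahimi and Recht(2008)]{Rahimi-08}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems 20}, 2008.

\bibitem[Rei{\ss} and Wahl(2020)]{Reiss-20}
M.~Rei{\ss} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Annals of Statistics}, 48:1098--1123, 2020. arXiv:1609.03779.

\bibitem[Rudi et~al.(2013)]{Rudi-13}
A.~Rudi, G.~D. Canas, and L.~Rosasco. On the sample complexity of subspace learning. In \emph{Advances in Neural Information Processing Systems 26}, pages 2067--2075, 2013.

\bibitem[Rudi and Rosasco(2017)]{Rudi-17}
A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

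\bibitem[Schmidt(1907)]{Schmidt-07}
E.~Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. \emph{Mathematische Annalen}, 63:433--476, 1907.

\bibitem[Sch\"olkopf et~al.(1998)]{Scholkopf-98}
B.~Sch\"olkopf, A.~Smola, and K.-R. M\"uller. Nonlinear component analysis as a kernel eigenvalue problem. \emph{Neural Computation}, 10:1299--1319, 1998.

\bibitem[Sriperumbudur and Sterge(2022)]{SS-22}
B.~K. Sriperumbudur and N.~Sterge. Approximate kernel PCA: Computational versus statistical trade-off. \emph{Annals of Statistics}, 50:2713--2736, 2022. arXiv:1706.06296.

\bibitem[Sterge and Sriperumbudur(2022)]{Sterge-22}
N.~Sterge and B.~K. Sriperumbudur. Statistical optimality and computational efficiency of Nystr\"om kernel PCA. \emph{Journal of Machine Learning Research}, 23(337):1--32, 2022.

\bibitem[Sutherland and Schneider(2015)]{Sutherland-15}
D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1506.02785.

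\bibitem[Tropp(2015)]{Tropp-15}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015. arXiv:1501.01571.

\bibitem[Ullah et~al.(2018)]{Ullah-18}
E.~Ullah, P.~Mianjy, T.~V. Marinov, and R.~Arora. Streaming kernel PCA with $\tilde{O}(\sqrt n)$ random features. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Yurinsky(1995)]{Yurinsky-95}
V.~Yurinsky. \emph{Sums and Gaussian Vectors}. Lecture Notes in Mathematics 1617. Springer, 1995.

\bibitem[Zwald and Blanchard(2005)]{Zwald-05}
L.~Zwald and G.~Blanchard. On the convergence of eigenspaces in kernel principal component analysis. In \emph{Advances in Neural Information Processing Systems 18}, pages 1649--1656, 2005.

\end{thebibliography}

\appendix
\section{Technical Results}\label{app:tech}
The first lemma is the only probabilistic input for R-E. The second is used only for E-R.

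\begin{appxlem}\label{lem:bd}
Let $F$ be a measurable Hilbert space-valued function of $r$ independent random variables. Suppose that changing any one of them moves $F$ by at most $c/r$ in norm. Then $\norm{F-\E F}\le c\,u_\delta/\sqrt{2r}$ with probability at least $1-\delta$.
\end{appxlem}
\begin{proof}
Summing the Efron--Stein inequality (Theorem~\ref{thm:bd}) over the coordinates of $F$ in an orthonormal basis gives $\E\norm{F-\E F}^2\le c^2/(2r)$. So the real variable $\norm{F-\E F}$ has mean at most $c/\sqrt{2r}$. Its differences are bounded by $c/r$. By McDiarmid's inequality, it exceeds its mean by more than $c\sqrt{\log(1/\delta)/(2r)}$ with probability at most $\delta$.
\end{proof}

\begin{appxlem}\label{lem:lower}
Let $\xi_1,\ldots,\xi_r$ be i.i.d.~in a Hilbert space, with $\norm{\xi_1}^2\le4\kappa$ and $\E\norm{\xi_1}^2\le\kappa$. Put $A:=\E[\xi_1\otimes\xi_1]$ and $V:=\frac1r\sum_i\xi_i\otimes\xi_i$. If $0<\delta<1$ and $\frac{40\kappa}{r}\log\frac{2r}{\delta}\le t\le\lambda_1(A)$, then $A\preceq2V+tI$ with probability at least $1-\delta$.
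\end{appxlem}
\begin{proof}
Take an orthonormal eigenbasis of $A$ that starts with a top eigenvector. Projecting the $\xi_i$ onto its first $d$ vectors preserves the hypotheses, and the corresponding events decrease to the desired one as $d$ grows. So we may assume that the dimension is finite.

Let $b:=4\kappa/t\le r/(10\log\frac{2r}\delta)\le r/6$. The matrices $Z_i:=A_t^{-1/2}(\xi_i\otimes\xi_i)A_t^{-1/2}$ satisfy $0\preceq Z_i\preceq bI$. Their mean $M=AA_t^{-1}$ has $\frac12\le\norm{M}_\infty\le1$ and $\tr M\le b/4$. Thus $Y_i:=M-Z_i$ satisfies $\norm{Y_i}_\infty\le b$ and $\sum_i\E Y_i^2\preceq W:=rbM$, where $\norm{W}_\infty\le rb$ and $4\tr W/\norm{W}_\infty\le2b\le r$. Theorem~\ref{thm:tropp} with $x=r/2\ge\sqrt{rb}+b/3$ shows that $\frac1r\sum_iY_i\preceq\frac12I$, except with probability at most $re^{-3r/(28b)}\le re^{-r/(10b)}\le\delta$. This inequality says that $A-V\preceq\frac12A_t$, as required.
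\end{proof}

\section{Supplementary Results}\label{app:sup}
We state the four standard results quoted above. The last two are needed only for E-R.

\begin{appxthm}[{\citealp{Schmidt-07,Eckart-36}}]\label{thm:ey}
If $A$ is a positive Hilbert--Schmidt operator, then $\tau_\ell(A)=\min\{\norm{A-F}_2:\operatorname{rank}F\le\ell\}$.
\end{appxthm}

\begin{appxthm}[{Efron--Stein and McDiarmid inequalities; \citealp[Theorems 3.1 and 6.2]{Boucheron-13}}]\label{thm:bd}
Let $f$ be a square-integrable real function of $r$ independent random variables, and let $f^{(i)}$ be its value when the $i$th is replaced by an independent copy. Then $\operatorname{Var}f\le\frac12\sum_i\E(f-f^{(i)})^2$. If changing any one variable changes $f$ by at most $c/r$, then $\Pr\{f-\E f>x\}\le e^{-2rx^2/c^2}$ for all $x>0$.
\end{appxthm}

\begin{appxthm}[{\citealp{Pinelis-86}; \citealp[Theorem 3.3.4]{Yurinsky-95}}]\label{thm:bernstein}
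Let $Z_1,\ldots,Z_r$ be i.i.d.~in a Hilbert space, with $\E\norm{Z_1-\E Z_1}^p\le\frac{p!}{2}\sigma^2b^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-\delta$,
$$\Big\lVert\frac1r\sum_{i=1}^rZ_i-\E Z_1\Big\rVert\le\sqrt{\frac{2\sigma^2L_\delta}{r}}+\frac{2bL_\delta}{r}.$$
\end{appxthm}
\noindent Since $2^{p-2}\le p!/2$, the moment condition holds whenever $\norm{Z_1}\le b$ and $\E\norm{Z_1}^2\le\sigma^2$.

\begin{appxthm}[{\citealp[Theorem 7.7.1]{Tropp-15}; see also \citealp{Minsker-17}}]\label{thm:tropp}
Let $Y_1,\ldots,Y_r$ be independent symmetric random matrices with $\E Y_i=0$, $\norm{Y_i}_\infty\le b$ and $\sum_i\E Y_i^2\preceq W$ for a fixed matrix $W\ne0$. Then, for $x\ge\norm{W}_\infty^{1/2}+b/3$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_{i=1}^rY_i\Big)\ge x\Big\}\le\frac{4\tr W}{\norm{W}_\infty}\exp\Big(-\frac{x^2/2}{\norm{W}_\infty+bx/3}\Big).$$
\end{appxthm}

\end{document}
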